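# Maximal monotonicity and bicriteria convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a lower semicontinuous convex inequality in a Banach space, we prove that the linear error bound on bounded sets is necessary and sufficient for the nondegenerate Lagrange multipliers rule with two convex objectives. The objectives are Lipschitz on bounded sets, and the rule asks for one multiplier on each bounded part of the weak Pareto set. No smoothness of the constraint is required. With one objective, necessity fails already in the plane.

We obtain the result for general constraints $0\in Ax$ with $A$ maximal monotone, the error bound being replaced by a lower bound on $A$ outside its zeros. Here we assume that $A$ has the Brøndsted–Rockafellar property, or that the feasible set plus some weakly compact convex set has an interior point. Some such assumption is needed in every nonreflexive space.

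## 1 Introduction

We work in a real Banach space $H$, with convex objectives $g_1,\dots,g_m:H\to\mathbb R$ that are Lipschitz on bounded sets and a proper lower semicontinuous convex function $h:H\to\,]-\infty,+\infty]$. The problem under study is

$$\text{Minimize }\ (g_1(x),\dots,g_m(x)) \tag{1.1}$$

subject to

$$h(x)\le0. \tag{1.2}$$

Its feasible set $C$ is supposed nonempty. A point $z\in C$ is a *solution* (a weak Pareto point) if no $x\in C$ satisfies $g_i(x)<g_i(z)$ for all $i$. For $m=1$ this is ordinary convex programming.

Tiba [19] considered the following constraint qualification: for each bounded $M\subset H$ there is $c_M>0$ such that

$$h(x)\ge c_M\operatorname{dist}(x,C),\qquad x\in M\setminus C. \tag{E}$$

His main theorem, for $H$ reflexive and $h$ continuous, states that under (E) the cone generated by the subgradients of the active constraint is maximal monotone. It is therefore the normal cone to $C$, and Lagrange multipliers exist. He also proved converses, for $h$ with bilateral derivatives and, in finite dimensions, under a continuity assumption on the directional derivative.

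Sufficiency is now known in general spaces: see Lewis and Pang [11], Tiba and Zălinescu [20] and Zheng and Ng [23], and Ye [22] for vector objectives. Necessity holds for finitely many differentiable inequalities in $\mathbb R^n$, Li [12], but not in general, Bauschke, Borwein and Tseng [1]. The general characterizations of error bounds in [23] and in Burke and Deng [4] require one bound on the multipliers of *all* normalized linear objectives. We show that it is enough to look at one bicriteria problem at a time.

We treat the more general constraint

$$0\in Ax, \tag{1.3}$$

where $A\subset H\times H^*$ is maximal monotone and $C=A^{-1}(0)\neq\emptyset$. The choice $A=\partial h_+$, with $h_+=\max\{h,0\}$, gives (1.2). Let $N_C$ be the normal cone operator of $C$, and put

$$N(z)=\bigcup_{\lambda\ge0}\lambda Az\quad (z\in C),\qquad N(z)=\emptyset\quad(z\notin C).$$

For $A=\partial h_+$ with $h$ continuous, $N$ is the operator of [19]. We compare three conditions.

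**(G)** For each bounded $M$ there is $c>0$ such that $|x^*|\ge c$ whenever $x\in M\setminus C$ and $x^*\in Ax$.

**(B)** For each bounded $M$ there is $c>0$ such that $z^*\in Az$ whenever $z\in M\cap C$, $z^*\in N_C(z)$ and $|z^*|\le c$.

**(M$_m$)** For all objectives $g_1,\dots,g_m$ and each bounded $M$ there is $\lambda>0$ such that every solution $z\in M$ of (1.1), (1.3) satisfies

$$0\in\sum_{i=1}^m\theta_i\,\partial g_i(z)+\lambda Az \tag{1.4}$$

for some weights $\theta_i\ge0$, $\sum\theta_i=1$, which may depend on $z$.

Condition (G) is a bounded-set version of one used by Luque [13] for the proximal point method. For $A=\partial h_+$ it is equivalent to (E), and (M$_1$) is the usual nondegenerate multipliers rule, since all solutions then share their multipliers.

Our main result, Corollary 3.1, is that (G), (B) and (M$_m$) are equivalent for every $m\ge2$, and imply the maximality of $N$, under either of the following assumptions.

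**(BR)** If $\alpha,\beta>0$ and $\inf_{(a,a^*)\in A}\langle a^*-x^*,a-x\rangle>-\alpha\beta$, there is $(b,b^*)\in A$ with $|b-x|<\alpha$ and $|b^*-x^*|<\beta$.

**(W)** There is a weakly compact convex set $K$ such that $K-C$ has an interior point.

Property (BR) holds for all operators of Gossez type (D), in particular for the subdifferential of every proper lower semicontinuous convex function; see Simons [17], Marques Alves and Svaiter [15], and [2]. So nothing extra is assumed for (1.2). Property (W) holds if $H$ is reflexive or if $\operatorname{int}C\ne\emptyset$, and it places no further restriction on $A$.

Section 2 proves sufficiency. Section 3 proves necessity, which to our knowledge is new even for (1.2) in $\mathbb R^n$. Section 4 shows that the assumption "(BR) or (W)" cannot be dropped in any nonreflexive space, and that (W) is the exact condition on $C$ in $c_0$. Section 5 shows that two objectives cannot be reduced to one, and gives two applications.

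All norms are written $|\cdot|$, and $B$, $B^*$ are the closed unit balls of $H$, $H^*$. We regard $H$ as a subspace of $H^{**}$, and $\langle\cdot,\cdot\rangle$ also pairs $H^*$ with $H^{**}$.

## 2 Maximal monotonicity

By maximality, $C$ and the sets $Ax$ are closed and convex. Monotonicity gives

$$\langle a^*,a-z\rangle\ge0,\qquad (a,a^*)\in A,\ z\in C. \tag{2.1}$$

Hence $0\in Az\subset N_C(z)$ for $z\in C$. Since $N_C$ is maximal monotone, $N$ is maximal monotone if and only if $N=N_C$.

We use the following lemma of Fan [8]. Consider a family of real, convex, lower semicontinuous functions on a compact convex set. If every finite convex combination of them is nonpositive somewhere, then all of them are nonpositive at a common point.

We also need a standard substitute for the projection (compare [23]).

**Lemma 2.1** *Let $D\subset H$ be nonempty, closed and convex, and let $a\notin D$. There are $x\in D$ and $u\in N_D(x)\cap B^*$ such that*

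$$|a-x|\le2\operatorname{dist}(a,D),\qquad \langle u,a-x\rangle\ge\tfrac12|a-x|.$$

**Proof** Ekeland's principle [7] gives $x\in D$ that satisfies the first inequality and minimizes $|a-\cdot|+\frac13|\cdot-x|$ on $D$. By the sum rule, some $n\in N_D(x)$ lies within $\frac13$ of a unit functional $j$ with $\langle j,a-x\rangle=|a-x|$. Take $u=\frac34n$. □

Minty's theorem, the tool of [19], is not available without reflexivity. Neither is Rockafellar's sum theorem, see Yang [21] and Boţ [3]. We replace them by a minimax argument in the manner of Debrunner and Flor [6].

**Proposition 2.1** *Let $Q$ be weakly compact and convex, with $rB\subset Q-C$ for some $r>0$. Let $p:H\to\mathbb R$ be convex and $L$-Lipschitz, and put $R=L\operatorname{diam}(Q)/r$. Then there is $(b,b^*)\in A$ with $b\in Q$, $|b^*|\le R$ and*

$$\langle b^*,q-b\rangle+p(q)-p(b)\ge0,\qquad q\in Q. \tag{2.2}$$

**Proof** Give $Q\times RB^*$ the product of the weak and weak* topologies. For $(a,a^*)\in A$ and $q\in Q$, the function

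$$(b,b^*)\mapsto\langle a^*,b-a\rangle+\langle b^*,a-q\rangle+p(b)-p(q) \tag{2.3}$$

is convex and lower semicontinuous on this compact set. Take a convex combination of such functions, with weights $\mu_i$ and data $(a_i,a_i^*,q_i)$. Write

$$\bar a=\sum\mu_ia_i,\qquad \bar q=\sum\mu_iq_i,\qquad \Gamma(x)=\sum\mu_i\langle a_i^*,x-a_i\rangle .$$

The affine function $\Gamma$ is nonpositive on $C$ by (2.1), and

$$\Gamma(\bar a)=-\tfrac12\sum_{i,j}\mu_i\mu_j\langle a_i^*-a_j^*,a_i-a_j\rangle\le0. \tag{2.4}$$

Let $d=|\bar a-\bar q|$, and choose $q'\in Q$ and $z'\in C$ with $r(\bar a-\bar q)=d(q'-z')$. The point

$$b=\frac{r\bar q+dq'}{r+d}=\frac{r\bar a+dz'}{r+d}$$

lies in $Q$ and satisfies $\Gamma(b)\le0$ and $p(b)-p(\bar q)\le Rd$. Choose $b^*\in RB^*$ with $\langle b^*,\bar a-\bar q\rangle=-Rd$. At $(b,b^*)$ the combination is at most $\Gamma(b)-Rd+p(b)-p(\bar q)\le0$.

By Fan's lemma, all the functions (2.3) are nonpositive at some common point $(b,b^*)$. The choice $q=b$ and the maximality of $A$ give $(b,b^*)\in A$. The choice $(a,a^*)=(b,b^*)$ then gives (2.2). □

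For $z\in C$ we define, with $\inf\emptyset=+\infty$,

$$\gamma(z)=\sup_{\rho>0}\ \inf\{|x^*|:\ (x,x^*)\in A,\ x\notin C,\ |x-z|<\rho\}.$$

Under (BR) we put $\kappa(z)=1$. Under (W) we translate $K$ so that $rB\subset K-C$ with $r>0$, and put $\kappa(z)=(1+\operatorname{diam}(K\cup\{z\}))/r$. In both cases $\kappa$ is bounded on bounded sets.

**Theorem 2.1** *Assume (BR) or (W). If $z\in C$, $z^*\in N_C(z)$ and $\kappa(z)|z^*|<\gamma(z)$, then $z^*\in Az$.*

**Proof** Translate so that $z=0$, and suppose that $z^*\notin A0$. By maximality and (2.1), some $(a,a^*)\in A$ satisfies

$$0\le\langle a^*,a\rangle<\langle z^*,a\rangle. \tag{2.5}$$

Assume (BR). For $t\in\,]0,1[$ and $(y,y^*)\in A$,

$$\langle y^*-ta^*,y-ta\rangle=(1-t)\langle y^*,y\rangle+t\langle y^*-a^*,y-a\rangle-t(1-t)\langle a^*,a\rangle\ge-t\langle a^*,a\rangle.$$

By (2.5), we may apply (BR) at $(ta,ta^*)$ with $\beta=|z^*|$ and $\alpha=t\langle z^*,a\rangle/\beta$. The resulting pair $(b,b^*)\in A$ satisfies $\langle z^*,b\rangle>t\langle z^*,a\rangle-\alpha\beta=0$, so $b\notin C$. As $t\to0$, we have $b\to0$ and $\limsup|b^*|\le|z^*|<\gamma(0)$. This contradicts the definition of $\gamma$.

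Assume (W). Let $v=a/|a|$, and choose $\mu>0$ so small that

$$\langle a^*-z^*,v\rangle+\mu<0,\qquad \kappa(0)(\mu+|z^*|)<\gamma(0). \tag{2.6}$$

For $\varepsilon\in\,]0,1]$, the set $Q=\varepsilon\operatorname{conv}(K\cup\{0,v\})$ is weakly compact and has diameter at most $\varepsilon r\kappa(0)$. Since $\varepsilon C\subset C$, we have $\varepsilon rB\subset Q-C$.

Apply Proposition 2.1 with $p(x)=\mu|x|-\langle z^*,x\rangle$. We get $(b,b^*)\in A$ with $b\in Q$ and $|b^*|\le\kappa(0)(\mu+|z^*|)$. By (2.6), $b\in C$ when $\varepsilon$ is small. Now (2.2) with $q=0$ yields

$$\mu|b|\le-\langle b^*,b\rangle+\langle z^*,b\rangle\le0,$$

so $b=0$. Next, (2.2) with $q=\varepsilon v$ yields $\langle b^*-z^*,v\rangle+\mu\ge0$. Monotonicity gives $\langle a^*-b^*,v\rangle\ge0$. The sum of these two inequalities contradicts (2.6). □

**Corollary 2.1** *Assume (BR) or (W). Then (G) and (B) are equivalent. They imply that $N=N_C$ is maximal monotone and that (M$_m$) holds for every $m$. If $A=\partial h_+$, they are also equivalent to (E).*

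**Proof** Under (G), $\gamma$ is bounded away from zero on bounded subsets of $C$, so Theorem 2.1 gives (B).

Assume (B), and let $M$ be bounded. For $a\in M\setminus C$, take $x,u$ from Lemma 2.1 with $D=C$. These points $x$ stay in a bounded set, so $cu\in Ax$ with $c>0$ depending only on $M$. For $a^*\in Aa$ we get

$$\langle a^*,a-x\rangle\ge c\langle u,a-x\rangle\ge\tfrac c2|a-x|,$$

which proves (G). If $A=\partial h_+$, we also get $h_+(a)\ge c\langle u,a-x\rangle\ge\frac c2\operatorname{dist}(a,C)$, which is (E). Conversely, (E) implies (G), because $h_+(a)\le|a^*|\operatorname{dist}(a,C)$ for $a^*\in\partial h_+(a)$.

Clearly (B) gives $N=N_C$. Finally, a solution $z\in M$ minimizes $\max_i(g_i-g_i(z))$ on $C$. The sum and maximum rules provide weights $\theta_i$ and $\xi_i\in\partial g_i(z)$ with $-\sum\theta_i\xi_i\in N_C(z)$. If $L>0$ is a common Lipschitz constant of the $g_i$ on $M+B$, then (B) gives (1.4) with $\lambda=L/c$. □

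**Remark** Corollary 2.1 contains Theorem 2.1 of [19]. For $A=\partial h_+$, the equivalence of (E), (G) and (B) is known, see [4, 23]. In reflexive spaces, the operator case can also be reached by adapting the resolvent argument of [19]. The proof above needs neither a potential nor reflexivity.

## 3 Necessity

From a failure of (G) we construct a single bicriteria problem along whose Pareto set the multipliers blow up.

**Theorem 3.1** *Assume (BR) or (W). Suppose that the property in (M$_2$) holds whenever $g_1$ is convex, Lipschitz and of class $C^1$, and $g_2$ is linear and continuous. Then (G) holds.*

**Proof** Suppose that (G) fails. Then $\gamma$ has infimum zero on some bounded subset of $C$, since otherwise Theorem 2.1 would give (B), and hence (G). So there are a bounded sequence $z_n\in C$ and pairs $(a_n,a_n^*)\in A$ with

$$a_n\notin C,\qquad |a_n-z_n|<9^{-n},\qquad |a_n^*|<9^{-n}. \tag{3.1}$$

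*Step 1: the linear objective.* Let $e\in H^{**}$ be a weak* cluster point of $(a_n)$, and put $r_n=|a_n-e|$. If $e\in H$, then $e\in C$, because $\operatorname{dist}(\cdot,C)$ is weakly lower semicontinuous. Hence $r_n>0$ for all $n$.

We use a gliding hump argument as in Sokal [18]. Choose $y_n^*\in B^*$ with $\langle y_n^*,a_n-e\rangle\ge\frac23r_n$. Put $f=\sum_{n\ge1}\sigma_n4^{-n}y_n^*$, where $\sigma_n=1$ if $\sum_{k<n}\sigma_k4^{-k}\langle y_k^*,a_n-e\rangle\ge0$, and $\sigma_n=-1$ otherwise. Then $|f|\le1$ and

$$|\langle f,a_n-e\rangle|\ge\delta_nr_n,\qquad \delta_n:=4^{-n}/3.$$

Let $\alpha=\langle f,e\rangle$ and $\alpha_n=f(a_n)-\alpha$. The numbers $\alpha_n$ are nonzero and have $0$ as a cluster point. After replacing $f$ by $-f$ if necessary, we find an infinite set $J\subset\mathbb N$ such that

$$\delta_nr_n\le\alpha_n\le r_n,\qquad \alpha_k\le\tfrac14\alpha_n,\qquad r_k\le2r_n\qquad(n,k\in J,\ n<k). \tag{3.2}$$

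For the last inequality, first make $(r_n)$ converge, and make it decrease if its limit is zero. From now on all indices belong to $J$, and $n^+$ is the successor of $n$ in $J$.

We claim that $\sup_Cf>\alpha$. Otherwise $\delta_nr_n\le\alpha_n\le f(a_n-z_n)<9^{-n}$, so $r_n\to0$. Then $e\in C$, and $e$ maximizes $f$ on $C$. The hypothesis, applied to $g_1=g_2=-f$, gives $f\in\lambda Ae$ for some $\lambda>0$. By monotonicity,

$$\delta_nr_n\le f(a_n-e)\le\lambda\langle a_n^*,a_n-e\rangle\le\lambda9^{-n}r_n,$$

which is false for large $n$.

We can therefore fix $y\in C$ with $\eta=f(y)-\alpha>0$. After removing finitely many indices, we have $\alpha_n\le\eta/2$ for all $n$.

*Step 2: projection onto slices.* Put $C_n=\{x\in C:f(x)=f(a_n)\}$. For fixed $n$ and large $k$, we have $|f(z_k)-\alpha|<\alpha_n$ and $|z_k-a_n|\le4r_n$. So the segment from $z_k$ to $y$ meets $C_n$ at a point $z_k+\tau(y-z_k)$ with

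$$0\le\tau\le\frac{2\alpha_n}{\eta-\alpha_n}\le\frac{4r_n}{\eta}.$$

Thus $C_n\ne\emptyset$, and $\operatorname{dist}(a_n,C_n)/r_n$ is bounded. Lemma 2.1 gives $x_n\in C_n$, $u_n\in N_{C_n}(x_n)\cap B^*$ and a constant $\Lambda\ge1$ such that

$$\langle u_n,a_n-x_n\rangle\ge\tfrac12|a_n-x_n|>0,\qquad |x_n-e|\le\Lambda r_n,\qquad \langle f,x_n-e\rangle=\alpha_n. \tag{3.3}$$

In particular, $(x_n)$ is bounded.

*Step 3: the smooth objective.* Define

$$t_n=2^{-n},\quad s_n=\frac{\delta_nt_n}{32\Lambda},\quad \xi_n=t_nf-s_nu_n,\quad d_n=\xi_n-\xi_{n^+},\quad \tau_n=t_n-t_{n^+}\ge\tfrac12t_n.$$

Then $\sum|d_n|<\infty$ and $|d_n-\tau_nf|\le2s_n\le\tau_n\delta_n/(8\Lambda)$. By (3.3),

$$|\langle d_n,x_k-e\rangle-\tau_n\alpha_k|\le\tfrac18\tau_n\delta_nr_k.$$

By (3.2), $\delta_nr_k\le\alpha_k$ for $k\le n$, and $\delta_nr_k\le2\alpha_n$ for $k>n$. Consequently

$$\langle d_n,x_k-e\rangle\ge\tfrac78\tau_n\alpha_n\quad(k\le n),\qquad \langle d_n,x_k-e\rangle\le\tfrac12\tau_n\alpha_n\quad(k>n). \tag{3.4}$$

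Choose a convex $C^1$ function $\varphi_n$ on $\mathbb R$ that vanishes on $]-\infty,\frac12\tau_n\alpha_n]$ and has derivative $1$ on $[\frac78\tau_n\alpha_n,+\infty[$. Set

$$g(x)=\sum_{n\in J}\varphi_n(\langle d_n,x-e\rangle).$$

We have $0\le\varphi_n(s)\le|s|$ and $0\le\varphi_n'\le1$. So the series converges, the series of derivatives converges uniformly, and $g$ is convex, Lipschitz and $C^1$. From (3.4),

$$g'(x_k)=\sum_{n\ge k}d_n=\xi_k,\qquad 0<g(x_k)\le|x_k-e|\sum_{n\ge k}|d_n|\to0.$$

Each $x_n$ is a solution for the pair of objectives $(g,-f)$. Indeed, $x_n$ minimizes $g$ on $C_n$, since $\langle\xi_n,x-x_n\rangle=-s_n\langle u_n,x-x_n\rangle\ge0$ for $x\in C_n$. Suppose that some $x\in C$ has $g(x)<g(x_n)$ and $f(x)>f(x_n)$. For large $k$, we have $g(x_k)<g(x_n)$ and $f(x_k)<f(x_n)$. The segment from $x_k$ to $x$ then meets $C_n$ at a point where $g<g(x_n)$, which is impossible.

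*Step 4: the multipliers.* Apply the hypothesis to $(g,-f)$ and $M=\{x_n:n\in J\}$. There are $\lambda>0$, $\theta_n\in[0,1]$ and $x_n^*\in Ax_n$ such that

$$\lambda x_n^*=\theta_ns_nu_n+(1-\theta_n-\theta_nt_n)f. \tag{3.5}$$

Since $x_n^*\in N_C(x_n)$, pairing (3.5) with $y-x_n$ gives

$$(1-\theta_n-\theta_nt_n)(\eta-\alpha_n)\le s_n|y-x_n|\to0.$$

Hence $\theta_n\to1$. Now pair (3.5) with $a_n-x_n$, which $f$ annihilates. Monotonicity, (3.1) and (3.3) give

$$\lambda9^{-n}|a_n-x_n|\ge\lambda\langle a_n^*,a_n-x_n\rangle\ge\lambda\langle x_n^*,a_n-x_n\rangle\ge\tfrac12\theta_ns_n|a_n-x_n|.$$

As $s_n=8^{-n}/(96\Lambda)$, this is false for large $n$. □

**Corollary 3.1** *Assume (BR) or (W), and let $m\ge2$. Then (G), (B) and (M$_m$) are equivalent, and each implies that $N=N_C$ is maximal monotone.*

**Proof** Repeating an objective shows that (M$_m$) implies (M$_2$). Now combine Theorem 3.1 and Corollary 2.1. □

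**Corollary 3.2** *Let $H$ be any Banach space, and let $h$ be proper, convex and lower semicontinuous, with $C=\{h\le0\}\neq\emptyset$. Then (E) is equivalent to the following property. For all convex $g_1,g_2$ that are Lipschitz on bounded sets, and each bounded $M$, there is $\lambda>0$ such that every solution $z\in M$ of (1.1), (1.2) is a weak Pareto point of*

$$(g_1+\lambda h_+,\ g_2+\lambda h_+)$$

*on the whole of $H$. It suffices to test pairs with $g_1$ Lipschitz and $C^1$, and $g_2$ linear.*

**Proof** The operator $A=\partial h_+$ satisfies (BR). A point $z\in C$ is a weak Pareto point of the penalized pair if and only if it minimizes $\max_i(g_i-g_i(z))+\lambda h_+$ on $H$. By the sum and maximum rules, this is (1.4). Apply Corollary 2.1 and Theorem 3.1. □

**Remark** Let $h=\max_jh_j$, with finitely many continuous convex $h_j$. Then (1.4) is the Karush–Kuhn–Tucker system

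$$0\in\sum_i\theta_i\partial g_i(z)+\sum_j\lambda_j\partial h_j(z),\qquad \lambda_j\ge0,\quad\lambda_jh_j(z)=0,\quad\sum_j\lambda_j\le\lambda .$$

The converses in [12, 19] use one objective and restrict $h$. Ours uses two objectives and does not restrict $h$. Example 5.1 shows that one cannot have both advantages.

## 4 Nonreflexive spaces

We now show that (G) alone does not make $N$ maximal. The construction uses a triangular system in the sense of James [10]. Such sign patterns underlie the skew operator of Gossez [9] and the examples in [2].

**Theorem 4.1** *Let $C$ be closed and convex, with $0\in C$. Suppose that there are a closed subspace $Y\supset C$ and a bounded sequence $(w_n)$ in $H^*$ such that $w_n\to0$ pointwise on $Y$, $\sup_Cw_n\to0$, and $(w_n|_Y)$ is not weakly null in $Y^*$.*

*Then there is a maximal monotone operator $A$, everywhere defined and with bounded range, such that $A^{-1}(0)=C$,*

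$$|x^*|\ge1\quad\text{whenever } x\notin C,\ x^*\in Ax,$$

*and $N$ is not maximal monotone.*

**Proof** *Step 1: the data.* We have $C\ne Y$, since otherwise $w_n|_Y=0$ for large $n$. Lemma 2.1, applied to a point of $Y\setminus C$, gives a unit vector $v\in Y$ that is not annihilated by some normal to $C$.

Let $(t_n)_{n\ge1}$ run through the nonzero rationals of $[-1,1]$, taking each value infinitely often. Put $\varepsilon_n=t_n^2/1024$.

After passing to a subsequence and rescaling, we may assume that some $e\in Y^{**}$ with $|e|\le1$ takes the value $-1$ at every $w_n|_Y$. Alternate Goldstine's theorem with the pointwise convergence of $(w_n)$. This gives a further subsequence and points $y_k\in Y\cap B$ such that

$$|\langle w_n,y_k\rangle+1|\le\tfrac1{64}\quad(n\le k),\qquad |\langle w_n,y_k\rangle|\le\tfrac1{64}\quad(n>k).$$

We can also arrange that $\sup_Cw_n$ and $|\langle w_n,v\rangle|$ are at most $\frac14\min_{k\le n}\varepsilon_k$.

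Put $u_n=w_n+3w_{n+1}$. Then $u_n\to0$ pointwise on $Y$, and

$$\sup_Cu_n\le\varepsilon_n,\qquad|\langle u_n,v\rangle|\le\varepsilon_n. \tag{4.1}$$

Moreover, $\langle u_n,y_k\rangle$ is within $\frac1{16}$ of $0$, $-1$ or $-4$, according as $k<n$, $k=n$ or $k>n$. We add an index $0$, with $t_0=\varepsilon_0=0$, $u_0=0$ and $y_0=0$.

Let $P=\{(z,b^*):z\in C,\ b^*\in N_C(z)\cap B^*\}$. For $n\ge0$, let $S_n$ consist of all pairs

$$\Big(z+t_nv+\tfrac1{64}t_n^2y_n,\ \ b^*+16u_n+y^*\Big), \tag{4.2}$$

where

$$(z,b^*)\in P,\quad \langle b^*,v\rangle=t_n,\quad \langle u_n,z\rangle\ge-\varepsilon_n,\quad y^*\in Y^\perp,\quad|y^*|\le16\sup_k|u_k|.$$

*Step 2: the set $S=\bigcup S_n$ is monotone.* The first components in (4.2) lie in $Y$, so the terms $y^*$ play no role. Each $S_n$ is monotone because $N_C$ is.

Take points of $S_n$ and $S_k$ with $n<k$, built from $(z,b^*)$ and $(z',b'^*)$. Put $T=t_n^2+t_k^2$. The pairing of their differences equals

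$$\begin{aligned}&\langle b^*-b'^*,z-z'\rangle+(t_n-t_k)^2+\tfrac1{64}\langle b^*-b'^*,t_n^2y_n-t_k^2y_k\rangle\\&\quad+16\langle u_n-u_k,z-z'+(t_n-t_k)v\rangle+\tfrac14\langle u_n-u_k,t_n^2y_n-t_k^2y_k\rangle .\end{aligned}$$

The first term is nonnegative and the third is at least $-T/32$. By (4.1) and the restrictions on $z,z'$, the fourth is at least $-64(\varepsilon_n+\varepsilon_k)=-T/16$.

For $n\ge1$, the last term is at least $\frac14(3t_k^2-t_n^2)-T/32$. The total is then at least

$$(t_n-t_k)^2+\tfrac14(3t_k^2-t_n^2)-\tfrac18T=\tfrac18\big(5t_n^2-16t_nt_k+13t_k^2\big)\ge0.$$

For $n=0$, the last term is at least $-\frac14t_k^2-T/32$, and the total is at least $\frac58t_k^2$.

*Step 3: extension.* Let $R_0B^*$ contain the range of $S$, and let $A\supset S$ be maximal among the monotone subsets of $H\times R_0B^*$. We recall the argument of [6].

Fix $x\in H$ and consider the functions $x^*\mapsto\langle a^*-x^*,x-a\rangle$ on $R_0B^*$, for $(a,a^*)\in A$. A convex combination of them takes at $x^*=\sum\mu_ia_i^*$ the nonpositive value (2.4). Fan's lemma therefore gives $Ax\ne\emptyset$.

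If $(x,x^*)\in H\times H^*$ is monotonically related to $A$, testing with a value of $A$ at $x+y$ gives $\langle x^*,y\rangle\le R_0|y|$ for every $y$. So $(x,x^*)\in A$, and $A$ is maximal monotone.

*Step 4: small values of $A$.* Let $(x,x^*)\in A$ with $|x^*|\le1$. We claim that

$$\langle b^*-x^*,z+tv-x\rangle\ge\tfrac18t^2\qquad\text{for }(z,b^*)\in P,\ t=\langle b^*,v\rangle. \tag{4.3}$$

For $t=0$ this follows from $S_0\subset A$. Let $t\ne0$ be rational, and consider the indices $n$ with $t_n=t$. For large such $n$, we have $\langle u_n,z\rangle\ge-\varepsilon_n$. Let $u$ be a weak* cluster point of these $u_n$; then $u\in Y^\perp$. Testing $(x,x^*)$ against (4.2) with $y^*=-16u$, we obtain

$$0\le\langle b^*-x^*,z+tv-x\rangle+16\langle u_n-u,z+tv-x\rangle+\tfrac1{32}t^2-\tfrac{15}{64}t^2 .$$

The second term has $0$ as a cluster value, so (4.3) follows. For irrational $t$, replace $b^*$ by $\sigma b^*$ with $\sigma t$ rational, and let $\sigma\uparrow1$.

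Suppose now that $|x^*|<1$, and let $\varepsilon>0$. Apply Ekeland's principle, with slope $\varepsilon$ for the sum norm, to the function $|x-z-sv|+s^2/2$ of $(z,s)\in C\times\mathbb R$. At the resulting point put $q=x-z-sv$. The sum rule gives $j\in B^*$ and $n^*\in N_C(z)$ with

$$\langle j,q\rangle=|q|,\qquad|n^*-j|\le\varepsilon,\qquad|s-\langle j,v\rangle|\le\varepsilon .$$

For $b^*=n^*/(1+\varepsilon)$ and $t=\langle b^*,v\rangle$, we have $(z,b^*)\in P$, $|b^*-j|\le2\varepsilon$ and $|t-s|\le3\varepsilon$. Then (4.3) yields

$$\tfrac18t^2+(1-2\varepsilon-|x^*|)\,|q|\le6\varepsilon .$$

As $\varepsilon\to0$, we get $x-z=q+sv\to0$, so $x\in C$. This proves the lower bound in the theorem. Since $C\times\{0\}\subset S_0$, it also gives $A^{-1}(0)=C$.

Finally, let $z\in C$ and $x^*\in Az\cap B^*$. Then $(z,x^*)\in P$, and (4.3) with $b^*=x^*$ forces $\langle x^*,v\rangle=0$. As $Az$ is convex and contains $0$, all of $N(z)$ annihilates $v$. By the choice of $v$, we have $N\ne N_C$. □

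Call a nonempty closed convex set $C$ *admissible* if $N$ is maximal monotone for every maximal monotone $A$ that satisfies $A^{-1}(0)=C$ and (G).

**Corollary 4.1**

1. *A closed subspace $Z$ is admissible if and only if $H/Z$ is reflexive.*
2. *All nonempty closed convex subsets of $H$ are admissible if and only if $H$ is reflexive.*
3. *If $H$ is separable and $H^*$ has the Schur property, for instance if $H=c_0$, then $C$ is admissible if and only if it satisfies (W).*

**Proof** 1. Let $H/Z$ be reflexive and $A^{-1}(0)=Z$. By (2.1), the range of $A$ lies in $Z^\perp$. By maximality, $A(x+z)=Ax$ for $z\in Z$. So $A$ induces a maximal monotone operator on $H/Z$ with zero set $\{0\}$. It inherits (G), because bounded sets lift to bounded sets. Corollary 2.1 gives $N(z)=Z^\perp$ on $Z$.

If $H/Z$ is not reflexive, it has a separable nonreflexive closed subspace $X$. The unit ball of $X^*$ is weak* sequentially compact but not weakly sequentially compact. Hence $X^*$ contains a bounded weak* null sequence that is not weakly null. Let $Y$ be the preimage of $X$ in $H$. Compose these functionals with the quotient map, extend them by the Hahn–Banach theorem, and apply Theorem 4.1.

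2. Use Corollary 2.1, and part 1 with $Z=\{0\}$.

3. Sufficiency is Corollary 2.1. Suppose that (W) fails, and translate so that $0\in C$. Let $(p_i)$ be dense in $H$, and put $K_n=\operatorname{conv}\{\pm p_1,\dots,\pm p_n\}$. The closed convex set $C+K_n$ has no interior point, so it omits a point of norm less than $1/n$. Separation gives $w_n$ with

$$|w_n|=1,\qquad \sup_Cw_n+\max_{i\le n}|\langle w_n,p_i\rangle|\le1/n .$$

The sequence $(w_n)$ is weak* null. By the Schur property it is not weakly null. Apply Theorem 4.1 with $Y=H$. □

**Remark** The positive cone of $L^\infty(0,1)$ is admissible, since it has interior points. That of $L^1(0,1)$ is not: take for $-w_n$ the characteristic function of $]0,1/n[$. We do not have a description of the admissible sets in an arbitrary Banach space.

## 5 Examples and applications

**Example 5.1** One objective is not enough in Section 3. Counterexamples to necessity were known [1]; here is a short one in the Euclidean plane. Put $e_\theta=(\cos\theta,\sin\theta)$ and

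$$h(x)=\sup_{0<\theta\le2\pi}\theta\,(\langle e_\theta,x\rangle-1)_+ .$$

This function is convex and Lipschitz, and $C$ is the unit disc. Since $\theta e_\theta\in\partial h(e_\theta)$, we have $N=N_C$. So every problem with one continuous convex objective has a multiplier, and (M$_1$) holds.

Now take $x=e_\varphi/\cos\varphi$ with $0<\varphi<\pi/4$. Then $\langle e_\theta,x\rangle>1$ only for $\theta<2\varphi$. Hence $h(x)\le2\varphi\operatorname{dist}(x,C)$, and (E) fails.

**Example 5.2** Let $H$ be reflexive, $F:H\to H^*$ monotone and continuous, and $D$ nonempty, closed and convex. The operator $A=F+N_D$ is maximal monotone [16], and in general it has no potential. Its zero set $C$, supposed nonempty, is the solution set of the variational inequality for $F$ on $D$.

The inclusion (1.4) says that $z$ also solves the variational inequality for the regularized operator

$$F+\lambda^{-1}\sum_i\theta_i\,\partial g_i .$$

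Thus (M$_2$) is an exact regularization property for bicriteria selection in $C$. By Corollary 3.1, it holds if and only if the residual $\operatorname{dist}(-F(x),N_D(x))$ is bounded away from zero on bounded subsets of $D\setminus C$. For related results based on weak sharpness and gap functions, see Marcotte and Zhu [14] and Charitha, Dutta and Luke [5].

**Example 5.3** Let $U,V,W$ be Banach spaces, $\mathcal A:V\to W$ an isomorphism, $\mathcal B:U\to W$ a bounded linear operator, and $h:V\times U\to\mathbb R$ continuous and convex. Consider the control problem

$$\text{Minimize }(L_1(y,u),L_2(y,u))\quad\text{subject to}\quad \mathcal Ay=\mathcal Bu,\quad h(y,u)\le0,$$

supposed feasible, with convex costs that are Lipschitz on bounded sets. Its optimality system, with adjoint state $p\in W^*$ and $\theta\in[0,1]$, is

$$(-\mathcal A^*p,\ \mathcal B^*p)\in\theta\,\partial L_1(y,u)+(1-\theta)\,\partial L_2(y,u)+\mu\,\partial h(y,u),\qquad \mu\ge0,\quad \mu h(y,u)=0.$$

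By Corollary 3.2 and the chain rule, the following two statements are equivalent:

- the function $u\mapsto h(\mathcal A^{-1}\mathcal Bu,u)$ satisfies (E);
- for all such costs, every solution satisfies this system, with $\mu$ bounded on bounded sets of solutions.

For necessity it suffices to use costs that depend on $u$ alone. The interior feasible pair assumed in the control application of [19] is not required.
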